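\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\X}{\bm{X}}
\newcommand{\one}{\bm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pj}{\mathcal{P}}
\newcommand{\aadv}{a_{\text{adv}}}

\title{Adversarial Spheres, Rays and a Simple Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained to separate two concentric spheres can misclassify every training point once that point is moved to the other sphere. Bachmann, Moosavi-Dezfooli and Hofmann showed that for semi-homogeneous kernels, among them the Neural Tangent Kernel (NTK), the accuracy on the moved points takes only three values, and they located the two transitions. We give a short, self-contained proof. The predictor is affine on every ray from the origin, and one formula for the margin yields all three phases. The two facts needed about the NTK, homogeneity and invertibility, are read off a single expression for one layer. The first was originally obtained by transforming Gaussian integrals, and the second was stated without proof. We also compute the large-sample limit for the expected kernel without inverting a block matrix, and we show that the actual random kernel has the same limit almost surely.
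\end{abstract}

\section{Introduction}

Most generalization bounds for neural networks rest on uniform convergence. \citet{nk} challenged this approach with a dataset made of two concentric spheres. In their experiments a network has small test error, yet fails on the set obtained by moving each training point radially to the opposite sphere. \citet{bmh}, henceforth BMH, explained the effect for infinitely wide networks. Their main result, Theorem 3 of their paper, states that the accuracy on this adversarial set jumps from $0$ to the proportion of the outer class, and then to $1$, as a scalar $\gamma_K(n)$ crosses two explicit thresholds.

In this work we simplify the proof. Along each ray the predictor is a straight line, and all these lines share one intercept, the value at the origin. On the ray through a training point the label supplies a second value, which fixes the line. The intercept therefore decides the prediction at every adversarial point. To apply this to neural kernels, we write one layer as an average over a standard Gaussian vector. Homogeneity of the activation then gives homogeneity of the kernel, and its kink gives invertibility of the kernel matrix.

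Appendices \ref{p1} and \ref{p2} contain this entire argument, from the definition of the NTK to the phase transitions. They use no result of BMH and no positivity theorem for neural kernels. The remaining results concern the dependence on the sample size and are not needed for the main theorem.

Section \ref{related} reviews earlier work and Section \ref{notation} fixes notation. Section \ref{background} recalls the dataset and the kernels. We state the results in Section \ref{results} and compare the two proofs in Section \ref{discussion}.

\section{Related Work}
\label{related}

Concentric spheres were used by \citet{gilmer} to study adversarial examples and by \citet{nk} to study uniform convergence. Responses to the latter include the surrogate predictors of \citet{negrea} and the bounds for near-maximal margins of \citet{glasgow}. The closest work is that of BMH, whose proof of the phase transitions is the only one we know. The theorem, the notion of semi-homogeneity and the discovery that the output bias governs the effect are theirs. Our margin formula is a rearrangement of their Corollary 2.1 at a training point.

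Wide networks were linked to kernels by \citet{lee} and \citet{jacot}, and the description of a layer by Gaussian features goes back at least to \citet{cho}. Homogeneity of the bias-free ReLU NTK appears in \citet{bietti} for two layers and in \citet{geifman} for any depth. For invertibility, BMH appeal to an extension, which they do not prove, of a proposition of \citet{jacot} about data on the unit sphere. \citet{carvalho} have since proved positivity of the bias-free NTK on non-proportional inputs for general non-polynomial activations, through a characterization of polynomials by finite differences. Homogeneous activations need much less. We isolate one hyperplane at a time, an idea taken from \citet[Theorem 3.1]{du1}, and iterate over the layers, as \citet{du2} do for analytic activations.

\section{Notation and Definitions}
\label{notation}

A kernel is a measurable, symmetric, positive semi-definite function on $\mathbb{R}^d\times\mathbb{R}^d$. A function $g$ is \emph{homogeneous} if $g(\alpha\x)=\alpha g(\x)$ for all $\alpha>0$. A kernel is homogeneous if it is so in each argument.

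For a training set $(\x_1,y_1),\dots,(\x_n,y_n)$ we write $\X$ for the inputs, $\y$ for the vector of labels and $\one$ for the all-ones vector. The predictor of a kernel $K$ and the scalar studied by BMH are
\[
f_K(\x)=K(\x,\X)K(\X,\X)^{-1}\y,\qquad \gamma_K(n)=\one^TK(\X,\X)^{-1}\y .
\]
Both are defined exactly when $K(\X,\X)$ is invertible, and then $f_K(\x_i)=y_i$ for all $i$. For an invertible matrix $\bm{A}$ we likewise put $\gamma_{\bm{A}}(n)=\one^T\bm{A}^{-1}\y$.

\section{Adversarial Spheres and Neural Tangent Kernel}
\label{background}

\subsection{Adversarial Spheres}

Fix $0<r_1<r_2$ and $0<q<1$, and abbreviate
\[
\Delta=r_2-r_1,\qquad R=r_1+r_2 .
\]
A sample from the distribution $\mathcal{D}$ is, with probability $q$, a uniform point on the sphere of radius $r_1$ with label $1$. Otherwise it is a uniform point on the sphere of radius $r_2$ with label $-1$. The projection $\Pj$ moves a point along its ray to the other sphere, so that
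\begin{equation}
\label{step}
\|\Pj(\x_i)\|-\|\x_i\|=y_i\Delta .
\end{equation}
The adversarial set consists of the pairs $(\Pj(\x_i),-y_i)$. The adversarial accuracy $\aadv$ is the fraction of indices $i$ with $\operatorname{sgn}f_K(\Pj(\x_i))=-y_i$, where $\operatorname{sgn}0=0$. We write $\hat q$ for the fraction of training points on the inner sphere.

\subsection{NNGP and Neural Tangent Kernel}

Let $\sigma:\mathbb{R}\to\mathbb{R}$ be homogeneous, for instance the ReLU. It is linear on each half-line, so it is either linear or has a kink at $0$. With any fixed value for $\dot\sigma(0)$, its derivative satisfies $\dot\sigma(\alpha t)=\dot\sigma(t)$ for $\alpha>0$.

The Gaussian process (NNGP) kernel $\Sigma^{(l)}$ and the NTK $\Theta^{(l)}$ of a fully-connected network \emph{without biases} are given by $\Sigma^{(1)}(\x,\x')=\Theta^{(1)}(\x,\x')=\x^T\x'/d$ and
\begin{gather*}
\Sigma^{(l+1)}(\x,\x')=\E[\sigma(z)\sigma(z')],\qquad
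\dot\Sigma^{(l+1)}(\x,\x')=\E[\dot\sigma(z)\dot\sigma(z')],\\
\Theta^{(l+1)}=\Theta^{(l)}\dot\Sigma^{(l+1)}+\Sigma^{(l+1)} .
\end{gather*}
Here $(z,z')$ is a centered Gaussian pair whose covariance is the matrix of $\Sigma^{(l)}$ on $\x,\x'$. The normalization $1/d$ plays no role. An output bias of variance $\beta^2$ adds a constant, so the networks considered by BMH have the kernels $\Sigma^{(L)}+\beta^2$ and $\Theta^{(L)}+\beta^2$.

\section{Adversarial Spheres along Rays}
\label{results}

BMH consider kernels with $K(\alpha\x,\x')=\alpha K(\x,\x')+\zeta^2(1-\alpha)$ for all $\alpha>0$. Subtracting $\zeta^2$ from both sides gives an equivalent definition.

\begin{definition}
A kernel $K$ is \textbf{semi-homogeneous} with parameter $\zeta$ if $K(\cdot,\x')-\zeta^2$ is homogeneous for every $\x'$.
\end{definition}

Neural kernels belong to this class, and their predictors exist. Part (a) below is Theorem 1 of BMH. All proofs are in the appendix.

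\begin{theorem}
\label{neural}
Let $\sigma$ be homogeneous and let $K$ be $\Sigma^{(L)}+\beta^2$ or $\Theta^{(L)}+\beta^2$.
\begin{enumerate}
\item[(a)] $K$ is semi-homogeneous with $\zeta=\beta$.
\item[(b)] If $L\ge2$, $\sigma$ is not linear, and the inputs are non-zero and pairwise non-proportional, then $K(\X,\X)$ is positive definite.
\end{enumerate}
\end{theorem}

For $d\ge2$, a sample from $\mathcal{D}^n$ meets the condition on the inputs almost surely. The remaining cases are degenerate: if $L=1$ or $\sigma$ is linear the rank is at most $d+1$, and if $d=1$ there are only four possible inputs.

\subsection{Adversarial Accuracy}

We come to the main theorem. The intercept mentioned in the introduction is $b=f_K(\bm{0})=\zeta^2\gamma_K(n)$.

\begin{theorem}[Theorem 3 of BMH]
\label{main}
Let $K$ be any semi-homogeneous kernel, take any training set on the two spheres for which $f_K$ is defined, and put $b=\zeta^2\gamma_K(n)$. The margin at the $i$-th adversarial point is
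\begin{equation}
\label{margin}
-y_if_K(\Pj(\x_i))=\frac{b\Delta-\|\Pj(\x_i)\|}{\|\x_i\|}.
\end{equation}
Consequently $\aadv\in\{0,1-\hat q,1\}$, and
\[
\aadv=\begin{cases}
0&\text{if }\ \zeta^2\gamma_K(n)\le\dfrac{r_1}{r_2-r_1},\\[3mm]
1-\hat q&\text{if }\ \dfrac{r_1}{r_2-r_1}<\zeta^2\gamma_K(n)\le\dfrac{r_2}{r_2-r_1},\\[3mm]
1&\text{if }\ \zeta^2\gamma_K(n)>\dfrac{r_2}{r_2-r_1}.
\end{cases}
\]
\end{theorem}

In words, an adversarial point is classified correctly exactly when its norm is below $b\Delta$. Dividing by $\zeta^2$ gives the thresholds as BMH write them, and the form above also covers $\zeta=0$.

We have made two details of the original statement precise. First, BMH write $1-q$ for the middle value, which their proof identifies with the outer fraction of the training set. Since $\aadv$ is a multiple of $1/n$, the exact value is $1-\hat q$. It equals $1-q$ for a sample with exact class proportions and tends to $1-q$ almost surely. Second, their three ranges overlap at the endpoints, which \eqref{margin} assigns to the lower phase.

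\subsection{Properties of $\gamma_K(n)$}
\label{gammasec}

To relate the thresholds to the sample size, BMH take $K=C+\beta^2$ with $C$ a homogeneous kernel, and average the kernel matrix over the inputs with the labels held fixed. Let $\tilde{\bm{K}}$ be this expected matrix. It depends on $C$ through two numbers only,
\[
\rho=\E\,C(\bm{u},\bm{u}'),\qquad \tau=\E\,C(\bm{u},\bm{u})-\rho,
\]
where $\bm{u},\bm{u}'$ are independent uniform unit vectors. These are the squared norm of the mean and the variance of the feature vector of $\bm{u}$, so both are non-negative. Both are positive for the kernels of Theorem \ref{neural}(b) when $d\ge2$ (Appendix \ref{p5}).

\begin{theorem}[Theorem 5 of BMH, in exact form]
\label{expected}
For balanced labels and $\tau>0$,
\begin{equation}
\label{exact}
\gamma_{\tilde{\bm{K}}}(n)=\frac{R\Delta\,(2\tau+n\rho)}{\beta^2\big(R^2\tau+\Delta^2(\tau+n\rho)\big)+4r_1^2r_2^2\,\tau(\rho+\tau/n)} .
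\end{equation}
If also $\rho>0$ and $\beta\ne0$, then $\gamma_{\tilde{\bm{K}}}(n)\to\dfrac{r_1+r_2}{\beta^2(r_2-r_1)}$.
\end{theorem}

In the latter case, deleting $\tau/n$ changes \eqref{exact} by a factor $1+O(n^{-2})$ and leaves a ratio of two affine functions of $n$, which is the asymptotic form stated by BMH. The positivity conditions are implicit in their calculation and cannot be dropped. For $\tau=0$ the matrix has rank at most two, and for $\rho=0$ formula \eqref{exact} has a different limit.

BMH support the passage from $\tilde{\bm{K}}$ to the actual kernel matrix by experiments. The view along rays suggests a proof. The homogeneous part $f_K-b$ equals $(1-b)/r_1$ on the directions of the inner training points, and $(-1-b)/r_2$ on those of the outer ones. Both sets of directions are uniform samples, so a function of bounded norm has nearly the same average on them. Equating the two values gives $b=R/\Delta$, whatever the kernel.

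\begin{theorem}
\label{random}
Let $K=C+\beta^2$, where $\beta\neq0$ and $C$ is a homogeneous, rotation-invariant kernel with $\rho>0$. Train on the first $n$ terms of an i.i.d.\ sequence from $\mathcal{D}$, and suppose that the kernel matrices are almost surely invertible. Then, almost surely,
\[
\gamma_K(n)\to\frac{r_1+r_2}{\beta^2(r_2-r_1)}\qquad\text{and}\qquad \aadv=1\ \text{ for all large }n .
\]
\end{theorem}

The hypotheses hold for the kernels of Theorem \ref{neural}(b) whenever $d\ge2$ and $\beta\ne0$.

\subsection{The Role of the Bias}

The proof of Theorem \ref{main} uses only that $f_K-b$ is homogeneous and that $f_K$ fits the labels. A network of \emph{finite} width with homogeneous activation and no hidden biases has the first property for any weights, with $b$ its output bias. If it fits the labels exactly, it therefore has the same three phases, with thresholds $b=r_1/\Delta$ and $b=r_2/\Delta$, however it was trained. Here $b$ is the bias after training. BMH observed such transitions at finite width experimentally.

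\section{Discussion}
\label{discussion}

The phase transitions on the adversarial spheres come down to the fact that two values determine a line. The table lists what replaces each step of the original argument.

\begin{center}
\begin{tabular}{@{}p{0.19\textwidth}p{0.42\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & BMH & This paper\\
\midrule
Semi-homogeneity & Determinant and inverse of the covariance, substitution in a Gaussian integral & Rescale one vector\\[1mm]
Invertibility & Unproved extension of a cited result & Isolate one kink\\[1mm]
Three phases & A lemma, a corollary and one case per class & One margin formula\\[1mm]
Expected kernel & Block inversion, Schur complements and Sherman--Morrison & Two orthogonal eigenvectors\\
\bottomrule
\end{tabular}
\end{center}

The third step was already short in the original, and there we only condense it. The substantial savings are in the first and fourth steps, while the second closes a gap. Theorem \ref{random} confirms the conclusion of BMH that, with a non-zero output bias, the adversarial effect is confined to finite sample sizes.

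\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{neural}}
\label{p1}

\begin{proof}
Write $\Sigma^{(l)}(\X,\X)$ as the Gram matrix of Euclidean vectors $\bm{v}_1,\dots,\bm{v}_n$. For a standard Gaussian vector $\bm{w}$, the variables $\bm{w}^T\bm{v}_i$ have this matrix as their covariance. Hence
\begin{equation}
\label{layer}
\Sigma^{(l+1)}(\x_i,\x_j)=\E\big[\sigma(\bm{w}^T\bm{v}_i)\,\sigma(\bm{w}^T\bm{v}_j)\big],
\end{equation}
and likewise for $\dot\Sigma^{(l+1)}$ with $\dot\sigma$. In particular, both are again positive semi-definite.

\medskip\noindent\textbf{(a)} If $\Sigma^{(l)}$ is homogeneous, then replacing $\x_1$ by $\alpha\x_1$ amounts to replacing $\bm{v}_1$ by $\alpha\bm{v}_1$. By \eqref{layer}, this multiplies $\Sigma^{(l+1)}(\x_1,\x_2)$ by $\alpha$ and leaves $\dot\Sigma^{(l+1)}(\x_1,\x_2)$ unchanged. By induction from the linear kernel, all $\Sigma^{(l)}$ and $\Theta^{(l)}$ are homogeneous.

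\medskip\noindent\textbf{(b)} Suppose that the $\bm{v}_i$ are non-zero and pairwise non-proportional, as they are for $l=1$. If $\bm{c}^T\Sigma^{(l+1)}(\X,\X)\bm{c}=0$, then \eqref{layer} and continuity give
\[
\sum_jc_j\,\sigma(\bm{w}^T\bm{v}_j)=0\qquad\text{for every }\bm{w}.
\]
The hyperplanes $\bm{v}_j^\perp$ are distinct, so some point lies on $\bm{v}_i^\perp$ and on no other. At that point $\sigma(\bm{w}^T\bm{v}_i)$ has a kink while all other terms are differentiable, which forces $c_i=0$. Thus $\Sigma^{(l+1)}(\X,\X)$ is positive definite. Its Gram vectors are then linearly independent, and the argument repeats at the next layer. Finally, sums and products of kernels are kernels, so the recursion shows that $\Theta^{(L)}-\Sigma^{(L)}$ is positive semi-definite. So is the constant $\beta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\label{p2}

\begin{proof}
With $\bm{c}=K(\X,\X)^{-1}\y$, the function $f_K-b=\sum_jc_j\big(K(\cdot,\x_j)-\zeta^2\big)$ is homogeneous, and its value at $\x_i$ is $y_i-b$. Writing $r=\|\x_i\|$ and $\tilde r=\|\Pj(\x_i)\|$, we get from \eqref{step}
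\[
f_K(\Pj(\x_i))=b+\frac{\tilde r}{r}(y_i-b)=y_i\,\frac{\tilde r-b\Delta}{r},
\]
which is \eqref{margin}. So $\Pj(\x_i)$ is classified correctly if and only if $\tilde r<b\Delta$. A fraction $1-\hat q$ of the adversarial points have $\tilde r=r_1$, and the others have $\tilde r=r_2$.
\end{proof}

\subsection{Proof of Theorem \ref{expected}}

\begin{proof}
Let $\bm{\Lambda}=\operatorname{diag}(\|\x_1\|,\dots,\|\x_n\|)$. By homogeneity, for any fixed labels,
\begin{equation}
\label{meanC}
\tilde{\bm{C}}:=\E\,C(\X,\X)=\bm{\Lambda}(\tau\bm{I}+\rho\one\one^T)\bm{\Lambda}.
\end{equation}
This matrix is positive definite, and hence so is $\tilde{\bm{K}}=\tilde{\bm{C}}+\beta^2\one\one^T$. Put $\bm{c}=\tilde{\bm{K}}^{-1}\y$ and $\gamma=\one^T\bm{c}$. Then $\tilde{\bm{C}}\bm{c}=\y-\beta^2\gamma\one$, so
\[
\gamma=\one^T\tilde{\bm{C}}^{-1}\y-\beta^2\gamma\,\one^T\tilde{\bm{C}}^{-1}\one .
\]
For balanced labels, $\one$ and $\y$ are orthogonal eigenvectors of $\tau\bm{I}+\rho\one\one^T$, with eigenvalues $\tau+n\rho$ and $\tau$ and squared norm $n$. Comparing entries on each sphere shows that
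\[
\bm{\Lambda}^{-1}\one=\frac{R\one+\Delta\y}{2r_1r_2},\qquad
\bm{\Lambda}^{-1}\y=\frac{\Delta\one+R\y}{2r_1r_2}.
\]
The equation for $\gamma$ therefore reads
\[
\frac{4r_1^2r_2^2}{n}\,\gamma=\frac{R\Delta}{\tau+n\rho}+\frac{R\Delta}{\tau}-\beta^2\gamma\left(\frac{R^2}{\tau+n\rho}+\frac{\Delta^2}{\tau}\right).
\]
Solving it gives \eqref{exact}. For $\rho>0$ and $\beta\neq0$ the limit is $R\Delta\rho/(\beta^2\Delta^2\rho)=R/(\beta^2\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{random}}

\begin{proof}
For sample size $n$, write $\bm{C}=C(\X,\X)$, $\bm{K}=K(\X,\X)$, $\bm{c}=\bm{K}^{-1}\y$ and $b_n=\beta^2\gamma_K(n)$. Let $\bm{r}$ be the vector of the norms $\|\x_i\|$.

\medskip\noindent\textbf{The predictor has bounded norm.} Let $\phi$ be the canonical feature map of $C$ and let $\mu=\E\,\phi(\bm{u})$. By rotation invariance, $\langle\phi(\bm{u}),\mu\rangle=\rho=\|\mu\|^2$ for every unit vector $\bm{u}$. Hence $C(\bm{u},\bm{u}')-\rho=\langle\phi(\bm{u})-\mu,\phi(\bm{u}')-\mu\rangle$ on the unit sphere, and by homogeneity $\bm{C}-\rho\,\bm{r}\bm{r}^T$ is positive semi-definite. Since $\y=(R\one-2\bm{r})/\Delta$, the Cauchy--Schwarz inequality gives
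\[
(\bm{c}^T\bm{K}\bm{c})^2=(\y^T\bm{c})^2\le M\big(\beta^2(\one^T\bm{c})^2+\rho(\bm{r}^T\bm{c})^2\big)\le M\,\bm{c}^T\bm{K}\bm{c},
\qquad M=\frac{R^2/\beta^2+4/\rho}{\Delta^2}.
\]
Thus $\bm{c}^T\bm{C}\bm{c}\le\bm{c}^T\bm{K}\bm{c}\le M$ for every $n$.

\medskip\noindent\textbf{The two class averages agree.} We compare them as in a kernel two-sample test \citep{gretton}. Condition on all labels, and suppose that the first $N$ contain $N_+\ge1$ positive and $N_-\ge1$ negative ones. Put $h_i=1/(N_+r_1)$ for the inner points and $h_i=-1/(N_-r_2)$ for the outer points among the first $N$, and $h_i=0$ for $i>N$. For every $n\ge N$ we have $\bm{C}\bm{c}=\y-b_n\one$, so
\[
\bm{h}^T\bm{C}\bm{c}=\frac{1-b_n}{r_1}+\frac{1+b_n}{r_2}=\frac{R-b_n\Delta}{r_1r_2}.
\]
By Cauchy--Schwarz, the square of this number is at most $M\,\bm{h}^T\bm{C}\bm{h}$, which does not depend on $n$. Since $\bm{h}^T\bm{r}=0$, identity \eqref{meanC} gives $\E\,\bm{h}^T\bm{C}\bm{h}=\tau(1/N_++1/N_-)$. Therefore
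\[
\E\,\sup_{n\ge N}(R-b_n\Delta)^2\le r_1^2r_2^2\,M\tau\left(\frac1{N_+}+\frac1{N_-}\right).
\]
For almost every sequence of labels, the right side tends to $0$ as $N\to\infty$. The supremum is non-increasing in $N$, so it tends to $0$ almost surely. Thus $b_n\Delta\to R>r_2$, and Theorem \ref{main} gives $\aadv=1$ for all large $n$.
\end{proof}

\subsection{Positivity of $\rho$ and $\tau$ for Neural Kernels}
\label{p5}

Let $C$ be $\Sigma^{(L)}$ or $\Theta^{(L)}$, with $d,L\ge2$ and $\sigma$ homogeneous but not linear. Theorem \ref{neural}(b), with two inputs and $\beta=0$, gives
\[
2\tau=\E\big[C(\bm{u},\bm{u})+C(\bm{u}',\bm{u}')-2C(\bm{u},\bm{u}')\big]>0 .
\]
The recursion preserves rotation invariance, so $\Sigma^{(L-1)}(\bm{u},\bm{u})$ is a positive constant on the unit sphere. For a centered Gaussian $z$ with this variance,
\[
m:=\E\,\sigma(z)=\big(\sigma(1)+\sigma(-1)\big)\,\E\max(z,0)
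\]
is non-zero because $\sigma$ is not linear. By \eqref{layer}, $\Sigma^{(L)}-m^2$ is a covariance function on the unit sphere. As $\Theta^{(L)}-\Sigma^{(L)}$ is positive semi-definite, $C-m^2$ is positive semi-definite there in both cases. Its mean over independent pairs is then non-negative, so $\rho\ge m^2>0$.

\end{document}
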